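# The Interaction Order of Masked Diffusion on Markov Chains, With and Without Time Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models learn to predict a token from a random subset of the other tokens. A recent error analysis of these models assumes that the logits of this prediction have bounded interaction order. We determine the cost of that restriction for Markov chains with memory $k$, without any mixing assumption. For $k\ge2$ and a fixed alphabet of at least $2^{k+1}$ letters, the worst-case excess NELBO per token of the best order-$r$ logits is $r^{-k/(k-1)}$ if they may depend on the diffusion time, and $r^{-2k/(2k-1)}$ if they may not, up to logarithmic factors. The hard chains are inhomogeneous, and can be made stationary on an alphabet of size $r^3$. For $k=1$ the two rates are $e^{-\Theta(r)}$ and $\Theta(r^{-2})$, and nearest-neighbor Ising chains attain both. Thus time conditioning can reduce the required order exponentially, although the posterior itself does not depend on time.

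## 1 Introduction

Masked diffusion models generate a sequence by revealing its tokens in random order. They are trained with a negative evidence lower bound (NELBO) to predict a masked token from the visible ones. The optimal prediction does not depend on the diffusion time (Ou et al., 2025; Zheng et al., 2025), so the time input is often omitted.

Anonymous (2026) bounds the approximation and estimation errors of a time-independent Transformer predictor. The analysis assumes that the smoothed posterior logits are sums of terms involving at most $r$ coordinates each, with $r$ fixed. As evidence, that paper finds numerically that higher-order terms decay exponentially for short Ising and nucleotide chains, and it leaves weaker assumptions to future work. How much is lost by using logits of order $r$, when the data merely have finite memory?

In this paper, we answer this question for Markov chains with memory $k$. Their autoregressive conditionals have order $k$. In contrast, the order needed to guarantee excess NELBO $\varepsilon$ per token is as follows. The guarantee is over all lengths and all such chains, homogeneous or not, on a fixed alphabet of at least $2^{k+1}$ letters.

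| Memory | Time-dependent logits | Time-independent logits |
|---|---|---|
| $k=1$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |
| $k\ge2$ | $\widetilde\Theta(\varepsilon^{-1+1/k})$ | $\widetilde\Theta(\varepsilon^{-1+1/(2k)})$ |

Low-order logits therefore approximate every finite-memory chain, however slowly it mixes. But a uniform exponential rate holds only with memory one and a time input. We also separate the two kinds of predictor on a fixed distribution. For a zero-field Ising chain with correlation length $\xi\ge1$, omitting time multiplies the order needed for high accuracy by $\Theta(\sqrt\xi)$.

## 2 Related Work

Sheriff (2026) gives learning guarantees for masked diffusion under conditional mixing, with a window proportional to the correlation length. Huang et al. (2026) relate the success of finite windows to point-to-set correlations. Kumar & Deb (2026) represent the scores of low-order Markov random fields under uniform noise by networks that sum out variables. These results do not bound the interaction order of the predictor. Our window estimate uses an information budget in place of mixing, an idea that Sharan et al. (2018) used for next-token prediction.

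Ou et al. (2025) and Zheng et al. (2025) show that time is redundant for unrestricted masked predictors. We show that it is not redundant at a given order. Kim et al. (2025) show that masking can create computationally hard prediction problems from data that are easy to predict from left to right. Our lower bounds concern representation, and hold for chains with constant memory.

Our tools come from the study of approximate degree, where square-root phenomena go back to Nisan & Szegedy (1994). Lemma A.2 is a variant of Sherstov's (2020) approximation of functions supported on sparse inputs. Lemma B.1 adapts the polynomial argument of Klauck et al. (2007). The additional difficulty here is that the NELBO bounds logits only on average, so they can be very large on rare masks.

## 3 Masked Diffusion Models

Let $P$ be a law on $\mathcal A^L$, where $|\mathcal A|=M\ge2$. We parametrize time by the probability $u$ that a token is visible. For a target site $i$, draw $u$ uniformly from $[0,1]$, and put each site other than $i$ in a set $S$ independently with probability $u$. Independently draw $X\sim P$. Let $Z$ equal $X$ on $S$ and the mask symbol elsewhere.

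Write $\pi_i(\cdot\mid Z)$ for the posterior of $X_i$. The continuous-time NELBO of a predictor $p$ is
$$R(p)=\sum_i\mathbb E[-\log p_i(X_i\mid Z,u)].$$

Entropies below are computed for fixed $S$ and then averaged. Ordering the sites of a set $\Lambda$ by independent uniform labels and applying the chain rule gives
$$\sum_{i\in\Lambda}\mathbb E\,H(X_i\mid X_{S\cap\Lambda})=H(X_\Lambda).\tag{3.1}$$
The same holds conditionally on $X_{\Lambda^c}$. In particular, we recover the standard identity
$$R(p)-H(P)=\sum_i\varepsilon_i,\qquad \varepsilon_i:=\mathbb E\,D_{\rm KL}\big(\pi_i(\cdot\mid Z)\,\|\,p_i(\cdot\mid Z,u)\big).\tag{3.2}$$

### 3.1 Problem Formulation

A function of a masked sequence $z$ has *order at most $r$* if it is a sum of functions of at most $r$ coordinates. Equivalently, it is a linear combination of the indicators $\mathbf 1\{z_T=x_T\}$ with $|T|\le r$ and $x_T\in\mathcal A^T$. This is the notion used by Anonymous (2026).

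An *order-$r$ predictor* has the form $p_i(a\mid z,u)\propto e^{F_{i,a}(z,u)}$, where each $F_{i,a}(\cdot,u)$ has order at most $r$. Define
$$\mathrm{Approx}^{\rm dep}_r(P):=\inf_p\frac{R(p)-H(P)}{L},$$
with the infimum over order-$r$ predictors. Define $\mathrm{Approx}^{\rm ind}_r(P)$ in the same way, using only logits that do not depend on $u$. There is no restriction on the window, the coefficients, or their dependence on $i$.

### 3.2 Assumptions

We say that $P$ has *memory $k$* if, for every $j$, the law of $X_j$ given $X_1,\dots,X_{j-1}$ depends only on the last $k$ of these tokens. Transition probabilities may vanish and may depend on $j$. This includes every Gibbs chain with interaction range $k$ and free boundary conditions.

Throughout, $c,C>0$ depend only on $k$ and may change from line to line.

## 4 Theoretical results

We first show that finite memory alone controls the approximation error.

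**Theorem 4.1 (Upper bounds).** *For every $L,r\ge1$ and every law $P$ with memory $k$,*
$$\mathrm{Approx}^{\rm ind}_r(P)\le C(\log M)\,r^{-2k/(2k-1)},\qquad 
\mathrm{Approx}^{\rm dep}_r(P)\le C(\log M)\begin{cases}e^{-cr},&k=1,\\ r^{-k/(k-1)},&k\ge2.\end{cases}$$

By Theorem 6.1 of Anonymous (2026), these bounds also control the KL divergence per token from $P$ to the law generated in continuous time. The next result shows that neither polynomial exponent can be improved for $k\ge2$.

**Theorem 4.2 (Lower bounds).** *Let $k\ge2$ and $M\ge2^{k+1}$. Let $r$ be sufficiently large in terms of $k$, and let $L\ge r^3$. There are laws $P,P'$ with memory $k$ such that*
$$\mathrm{Approx}^{\rm dep}_r(P)\ge c\,(r\log r)^{-k/(k-1)},\qquad 
\mathrm{Approx}^{\rm ind}_r(P')\ge c\,(r\log^{3/2}r)^{-2k/(2k-1)}.$$
*If $M=2^{k+1}$, they can be chosen with full support. If $M\ge r^3$, they can be chosen stationary and homogeneous.*

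For $k=1$ we use the Ising chain $P_\xi(x)\propto\exp(T^{-1}\sum_{j<L}x_jx_{j+1})$ on $\{\pm1\}^L$. Its correlation length $\xi$ is defined by $\tanh(1/T)=e^{-1/\xi}$.

**Theorem 4.3 (Ising chain).** *Let $\xi\ge1$ and $r\ge1$. The following hold with absolute constants.*

1. *If $L\ge2(r+3)$, then $c\,\xi^{-3}e^{-Cr}\le\mathrm{Approx}^{\rm dep}_r(P_\xi)\le Ce^{-cr}$.*
2. *For every $L$, $\mathrm{Approx}^{\rm ind}_r(P_\xi)\le Ce^{-cr/\sqrt\xi}$. For $L$ sufficiently large in terms of $r$ and $\xi$, $\mathrm{Approx}^{\rm ind}_r(P_\xi)\ge c\,\xi^{-4}e^{-Cr/\sqrt\xi}$.*
3. *If $r\le c\sqrt\xi$ and $L\ge8\xi$, then $\mathrm{Approx}^{\rm ind}_r(P_\xi)\ge c/\xi$.*

Taking $\xi=1$ in part 1 and $\xi=Cr^2$ in part 3 matches Theorem 4.1 for $k=1$. Inverting the rates gives the table in Section 1. For a fixed $\xi$ and $\varepsilon\le c\xi^{-8}$, parts 1 and 2 show that the order needed uniformly in $L$ is $\Theta(\log(1/\varepsilon))$ with time and $\Theta(\sqrt\xi\log(1/\varepsilon))$ without it.

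The three theorems are proved in Appendices A, B and C.

## 5 Discussion

**Origin of the exponents.** A run of $k$ visible tokens screens off everything behind it. At density $u$, such runs are about $K=u^{-k}$ sites apart, with about $n=u^{1-k}$ visible tokens between them. The information crossing such a stretch is worth $O(1/K)$ per token.

A predictor that knows $u$ can use all $n$ tokens with order $O(n)$. A time-independent predictor must also keep its logits under control at higher densities, which raises the order to $\sqrt{nK}$. Setting $K=1/\varepsilon$ gives the polynomial entries of the table.

**Consequence for the bounded-order assumption.** Suppose the logits of the smoothed posterior $(1-\lambda)\pi_i+\lambda/M$ are uniformly within $\delta$ of functions of order $r$. Then
$$\log\frac1{1-\lambda}+2\delta\ \ge\ \mathrm{Approx}^{\rm ind}_r(P).$$
Our lower bounds therefore limit how small the bias can be when Assumption 5.1 of Anonymous (2026) is imposed only approximately. The experiments in that paper use nearest-neighbor interactions and a reference measure with a single masking probability. They are closest to the one case in which we obtain a uniform exponential rate.

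**Scope.** The lower bounds concern the excess NELBO of order-$r$ logits. They do not apply to arbitrary Transformers, which can compute some high-order functions cheaply. Nor do they bound the divergence of the generated law from below.

## 6 Conclusion

We determined the interaction order that masked diffusion needs on chains with memory $k$ over fixed alphabets of at least $2^{k+1}$ letters. The bounds match up to constants for $k=1$ and up to logarithms for $k\ge2$. For every $k$, the answer changes when time is supplied. For $k\ge2$, the logarithmic factors and the rate for stationary chains on a fixed alphabet remain open.

## References

Anonymous. Error analysis of masked discrete diffusion under low complexity structure. Submission to ICLR 2027, 2026.

D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 23(4), 1992.

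B. Huang, R. Li, and A. Montanari. Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.

J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. *ICML*, 2025.

H. Klauck, R. Špalek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.*, 36(5), 2007.

S. Kumar and N. Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.

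A. A. Sherstov. Algorithmic polynomials. *SIAM J. Comput.*, 49(6), 2020.

K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. *ICLR*, 2025.

## A Proof of Theorem 4.1

The uniform predictor has excess at most $\log M$ per token, so we may assume $r\ge60$. We use two elementary facts. First, after averaging over $u$, the number of visible sites among any $m$ sites other than $i$ is uniform on $\{0,\dots,m\}$. Second, for fixed $\theta>0$ and all $s\ge1$,
$$\sum_{j\ge0}\frac{\exp(-cs2^{-\theta j})}{2^js}=O(s^{-1-1/\theta}),\tag{A.1}$$
as one sees by splitting the sum at $2^j=s^{1/\theta}$.

### A.1 Restricting the window

Put $W_K=[i-K,i+K]\cap[L]$ and
$$\Delta_K=H(X_i\mid X_{S\cap W_K})-H(X_i\mid X_S)\in[0,\log M].$$

**Lemma A.1.** *For even $K\ge2$ and $v\in[0,1]$,*
$$\frac1L\sum_i\mathbb E[\Delta_K\mathbf 1\{u\ge v\}]\le\frac{C\log M}{K}\exp\Big(-\frac{v^kK}{2k}\Big).$$

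*Proof.* If $L\le K$, then $\Delta_K=0$. Otherwise partition $[L]$ into at most $3L/K$ intervals $\Lambda$ of length at most $K/2$. For $i\in\Lambda$, monotonicity of conditional entropy gives
$$\Delta_K\le I_i:=I(X_i;X_{\Lambda^c}\mid X_{S\cap\Lambda}).$$
By (3.1), $\sum_{i\in\Lambda}\mathbb EI_i=I(X_\Lambda;X_{\Lambda^c})$. This is at most $2k\log M$, because the $k$ sites on either side of $\Lambda$ screen off the rest.

Now consider the intervals $[i-K,i-K/2)$ and $(i+K/2,i+K]$. If each either extends beyond $[L]$ or contains $k$ consecutive visible sites, then $\Delta_K=0$. Given $u\ge v$, this fails with probability at most
$$2(1-v^k)^{\lfloor K/(2k)\rfloor}\le2e\,e^{-v^kK/(2k)}.$$
Both intervals are disjoint from $\Lambda$, so given $u$ the failure is independent of $I_i$. Summing over $i$ proves the lemma. ∎

Let $\ell^{K,\lambda}(z)\in[-\log(M/\lambda),0]^M$ be the log-probabilities obtained by mixing the posterior given $z_{W_K}$ with the uniform law, which receives weight $\lambda\le1/2$. On windows of probability zero, use the uniform law. Cross-entropy is $2$-Lipschitz in the supremum norm of the logits. Hence, if $K$ and $\lambda$ are functions of $(u,S)$, any logit vector $F$ satisfies
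$$\varepsilon_i\le\mathbb E\big[\Delta_K+2\lambda+2\|F(Z,u)-\ell^{K,\lambda}(Z)\|_\infty\big].\tag{A.2}$$

Write $z^T$ for $z$ with all sites outside $T$ masked.

### A.2 Time-dependent logits

Set $s=\lfloor r/60\rfloor$ and $\lambda=e^{-r}$. For $u\in(2^{-j-1},2^{-j}]$, take $K=2^{j+1}s$. Möbius inversion gives
$$\ell^{K,\lambda}(Z)=\sum_{T\subseteq S\cap W_K}b_T(Z_T),\qquad b_T(z_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\ell^{K,\lambda}(z^{T'}),$$
with $\|b_T\|_\infty\le2^{|T|}(r+\log M)$. Let $F$ retain the terms with $|T|\le r$.

Given $u$, the expected number of visible $n$-subsets of $W_K$ is at most $(4s)^n/n!$. Since $8e/60<1/e$,
$$\mathbb E\|F-\ell^{K,\lambda}\|_\infty\le(r+\log M)\sum_{n>r}\frac{(8s)^n}{n!}\le(r+\log M)e^{-r}.$$
By (A.2) and Lemma A.1,
$$\mathrm{Approx}^{\rm dep}_r(P)\le C(\log M)\Big[re^{-r}+\sum_{j\ge0}\frac{\exp(-cs2^{-(k-1)j})}{2^js}\Big].$$
For $k=1$ this is at most $C(\log M)e^{-cr}$. For $k\ge2$, apply (A.1).

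### A.3 Time-independent logits

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. The polynomial
$$\Phi_{D,Q}(x)=\frac{Q\,(1-\mathsf T_D(1-2x/Q))}{2D^2x}$$
has degree $D-1$ and satisfies
$$\Phi_{D,Q}(0)=1,\qquad 0\le\Phi_{D,Q}(x)\le\frac{Q}{D^2x}\quad(0<x\le Q).\tag{A.3}$$

**Lemma A.2.** *Let $g$ depend on a set $W$ of at most $Q$ sites, with $|g|\le A$. Let $N$ count the visible sites of $W$, and let $1\le n\le Q$ be an integer. There is a function $\tilde g$ of order at most $12\sqrt{nQ}$ such that $\tilde g=g$ when $N\le n$, and $|\tilde g|\le Ae^{-2n}(n/N)^2$ when $N>n$.*

*Proof.* Take $D=\lceil\sqrt{2eQ/n}\rceil$ and define
$$\phi(x)=\Phi_{D,Q}(x)^{4n}\prod_{l=1}^n\Big(1-\frac xl\Big),\qquad 
\tilde g(z)=\sum_{\substack{T\subseteq W\\|T|\le n}}\mathbf 1\{T\text{ is visible}\}\,g(z^T)\,\phi(N-|T|).$$
The order is at most $2n+4n(D-1)\le12\sqrt{nQ}$. If $N\le n$, only the full visible set contributes, so $\tilde g=g$.

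If $N>n$, there are at most $(eN/n)^n$ visible sets $T$ in the sum. A nonzero term has $x=N-|T|>n$, and hence $x>N/2$. The product in $\phi(x)$ then has modulus $\binom{x-1}{n}\le(eN/n)^n$, while $\Phi_{D,Q}(x)\le n/(eN)$. Thus $|\tilde g|\le A(n/(eN))^{2n}$. ∎

**Construction.** Let $s$ be the largest power of two not exceeding $r/17$. Put
$$K_j=2^js,\qquad n_j=2^{-j}s,\qquad \lambda_j=e^{-n_j},\qquad \ell_j=\ell^{K_j,\lambda_j},\qquad N_j=|S\cap W_{K_j}|.$$
Fix an integer $0\le J_0\le\log_2s$. Let $J$ be the first index with $J=J_0$ or $K_J\ge L$.

For $1\le j\le J$, apply Lemma A.2 to each component of $\ell_j-\ell_{j-1}$, with $Q=2K_j$, $n=n_j$ and $A=\log M+2n_j$. Call the result $\tilde g_j$, and set
$$F=\ell_0+\sum_{j=1}^J\tilde g_j.$$
The order of $F$ is at most $12\sqrt2\,s\le r$.

The events $\{N_j\le n_j\}$ decrease with $j$. Let $j_*$ be the last index in $\{1,\dots,J\}$ whose event occurs, or $0$ if there is none. Then $F=\ell_{j_*}+\sum_{j>j_*}\tilde g_j$. We apply (A.2) with $K_{j_*}$ and $\lambda_{j_*}$.

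**Polynomial and smoothing errors.** For $1\le j\le J$ we have $|W_{K_j}|\ge K_j/2$, so each value of $N_j$ has probability at most $2/K_j$. Therefore
$$\mathbb E\|F-\ell_{j_*}\|_\infty\le\sum_{j=1}^J\frac{2n_j}{K_j}(\log M+2n_j)e^{-2n_j},\qquad 
\mathbb E\lambda_{j_*}\le\sum_{j=0}^J\frac{4n_j}{K_j}e^{-n_j}.$$

**Window error.** Let $j<J$ and $v_j=4^{-j}/60$. The event $j_*=j$ forces $N_{j+1}>n_{j+1}$. Given $u<v_j$, this has probability at most
$$(2eK_{j+1}u/n_{j+1})^{n_{j+1}}\le e^{-n_j/2}.$$
These times contribute at most $v_je^{-n_j/2}\log M$ to $\mathbb E\Delta_{K_{j_*}}$. The times $u\ge v_j$ are covered by Lemma A.1.

**Combining the bounds.** Since $n_j/K_j=4^{-j}=n_j^2/s^2$, we obtain
$$\mathrm{Approx}^{\rm ind}_r(P)\le\frac1L\sum_i\mathbb E\Delta_{K_J}+C(\log M)\sum_{j=0}^J\Big[\frac{e^{-n_j/3}}{s^2}+\frac{\exp(-cs2^{-(2k-1)j})}{2^js}\Big].\tag{A.4}$$
Take $J_0=\log_2s$. The first term is either zero or at most $C(\log M)/s^2$, by Lemma A.1. The $n_j$ are distinct positive integers, so $\sum_je^{-n_j/3}\le C$. Now (A.1) with $\theta=2k-1$ completes the proof. ∎

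## B Proof of Theorem 4.2

We construct a block of length $B$ on which every order-$r$ predictor loses a constant number of nats. The block carries a running parity, split into shares so that $k$ consecutive tokens are needed to read it directly.

### B.1 Construction

Let $n$ be a large multiple of $k$. Put $N_0=\lceil4n\log(16n)\rceil$, and let $B$ be the least multiple of $2n$ with $B^{k-1}\ge8(4N_0)^k$. Thus
$$B\asymp(n\log n)^{k/(k-1)}.\tag{B.1}$$
Divide $[B]$ into $2n$ equal intervals, called *epochs*. Let $\zeta_j,\zeta'_j$ be independent signs, each negative with probability $\eta=1/(200B)$. Starting from $\sigma_0=1$, define signs $U_j,\sigma_j$ as follows.

- At the first site of an epoch, $U_j$ is a fresh fair sign and $\sigma_j=\sigma_{j-1}\zeta_jU_j$.
- At other sites, $U_j=U_{j-1}\zeta'_j$ and $\sigma_j=\sigma_{j-1}\zeta_j$.

The token at site $j$ is
$$X_j=(U_j,Y_{j,j},Y_{j+1,j},\dots,Y_{j+k-1,j})\in\{\pm1\}^{k+1}.$$
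All shares $Y_{w,j}$ are fresh fair signs, except that for $k\le w\le B$ we choose $Y_{w,w}$ so that
$$\prod_{j=w-k+1}^wY_{w,j}=\sigma_w.$$

For $j>k$, the preceding $k$ tokens determine $U_{j-1}$, $\sigma_{j-1}$ and the earlier shares of $\sigma_j$. Hence the block has memory $k$. Since $\eta>0$, it has full support on its $2^{k+1}$ letters.

### B.2 Reduction to one block

Suppose that such a block occupies an interval $\Lambda\ni i$ and is independent of the remaining tokens. Then $\pi_i$ depends only on $Z_\Lambda$. By convexity of the loss in the logits, replacing $F$ by $\mathbb E[F\mid Z_\Lambda,u]$ does not increase $\varepsilon_i$. It also preserves the order bound.

For time-independent logits, use $\mathbb E[F\mid Z_\Lambda]$ instead. If $N$ sites of $\Lambda$ are visible, the conditional law of $u$ is $\mathrm{Beta}(N+1,B-N)$. So for $T\subseteq\Lambda^c$,
$$\mathbb P(Z_T=x_T\mid Z_\Lambda)=\mathbb P(X_T=x_T)\prod_{l=1}^{|T|}\frac{N+l}{B+l}.$$
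This has order at most $|T|$ in $Z_\Lambda$, so the order bound is again preserved. We may therefore work with a single block.

### B.3 The loss at one site

Fix $B/2+k<i<B$. Consider only masks in which $i-k+1,\dots,i-1$ are visible, while $i-k$ and $i+1$ are masked. The free sites form the set $V=[B]\setminus[i-k,i+1]$, of size $B'=B-k-2$.

In the rest of this appendix, $S$ denotes the visible part of $V$, and $\mathbb E_N$ averages over its subsets of size $N$. By the beta integral, the masks under consideration with $|S|=N$ have total probability
$$\omega_N=\frac{(N+1)\cdots(N+k-1)\,(B'-N+1)(B'-N+2)}{(B'+1)\cdots(B'+k+2)}.$$
Consequently,
$$\omega_N\ge B^{-k-2},\qquad\sum_{N=N_0}^{2N_0}\omega_N\ge\frac{N_0^k}{4B^k}\ge\frac cB.\tag{B.2}$$

Write $X_i=(Y,X')$, where $Y=Y_{i,i}$. The predicted log-odds of $Y$ given $X'$ are
$$G=F_{i,(+,X')}(Z)-F_{i,(-,X')}(Z).$$
For a fixed mask, and fixed $u$ if the logits depend on time, define
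$$\kappa(S)=\mathbb E\log(1+e^{-YG})-H(Y\mid Z,X')\ge0,\qquad h(S)=\mathbb E[YG].$$
By the chain rule for KL divergence, the excess loss at this mask is at least $\kappa(S)$. Moreover, $h$ is a multilinear polynomial of degree at most $r$ in the variables $s_j=\mathbf 1\{j\in S\}$.

Let $\varrho(S)$ count the maximal intervals of $S$ that have length at least $k$. With $s_j=0$ outside $V$,
$$\varrho(S)=\sum_j(1-s_{j-1})s_j\cdots s_{j+k-1}\le|S|/k.$$

**Small sets without runs give no information.** We claim that
$$h(S)=0\quad\text{if }\varrho(S)=0\text{ and }|S|<n.\tag{B.3}$$
Such a set misses one of the first $n$ epochs. Let $j_0$ be the first site of that epoch. For $w\ne i$, the interval $[w-k+1,w]$ contains a masked site other than $i$, since it either lies in $V$ or contains $i-k$ or $i+1$.

Flip all $U_j$ in the missed epoch. For every $w$ with $\max(j_0,k)\le w\le B$ and $w\ne i$, flip one share of $\sigma_w$ at such a masked site. Finally, flip $Y$. This involution negates $\sigma_w$ from $j_0$ onward and leaves the noise signs unchanged, so it preserves the law of $X$. It fixes $(Z,X')$ and negates $Y$, proving (B.3).

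**Typical larger sets nearly determine $Y$.** Let $N_0\le N\le2N_0$. A uniform $N$-subset of $V$ has $\varrho>0$ with probability at most $B(N/B')^k\le1/8$. Each epoch contains at least a fraction $1/(4n)$ of $V$, so the subset misses some epoch with probability at most $2ne^{-N/(4n)}\le1/8$.

If no epoch is missed and all noise signs are positive, the visible $U_j$ determine $\sigma_i$. The visible shares of $\sigma_i$ then determine $Y$. Some noise sign is negative with probability at most $0.01$, so Fano's inequality gives $H(Y\mid Z,X')\le0.06$ whenever no epoch is missed.

Discard the masks with $\varrho>0$ and use $\log(1+e^{-y})\ge\log2-y/2$. This yields
$$\mathbb E_N\kappa\ge\tfrac34(\log2-0.06)-\tfrac12a(N),\qquad a(N):=\mathbb E_N[h\,\mathbf 1\{\varrho=0\}].\tag{B.4}$$

**Time-dependent logits.** Suppose $r<n$. The family $\{\varrho=0\}$ is closed under taking subsets. By (B.3) and Möbius inversion, every monomial of $h$ indexed by a set in this family has coefficient zero. Thus $a(N)=0$ at every time. Equations (B.2) and (B.4) give $\varepsilon_i\ge c/B$.

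### B.4 Time-independent logits

We use the following theorem of Coppersmith & Rivlin (1992). There is an absolute constant $C_0$ such that a real polynomial of degree at most $D\le m$, bounded in modulus by $1$ at $m+1$ consecutive integers, is bounded by $C_0e^{C_0D^2/m}$ on the interval they span.

**Lemma B.1.** *Let $1\le\nu\le N_*$ and $e^3N_*^2/\nu\le N_1\le B'/2$, with $\nu,N_*,N_1$ integers. Let $q$ be a polynomial of degree at most $D\le B'/2$ that vanishes at $0,\dots,\nu-1$. Suppose $|q(x)|\le(ex/\nu)^{\nu/2}$ at all integers $x\in[N_1,B']$. Then, for integers $0\le N\le N_*$,*
$$|q(N)|\le C\exp\big(-\nu+CD^2/B'+CD\sqrt{N_1/B'}\big).$$

*Proof.* Assume $N\ge\nu$, and write $q(x)=\binom x\nu\tilde q(x)$. At integers $x\in[N_1,B']$,
$$\Big|\binom N\nu\tilde q(x)\Big|\le\Big(\frac{N_*}{x}\Big)^\nu\Big(\frac{ex}{\nu}\Big)^{\nu/2}\le e^{-\nu}.$$
The Coppersmith–Rivlin theorem extends this to real $x\in[N_1,B']$ at a cost of $Ce^{CD^2/B'}$. By the extremal growth property of Chebyshev polynomials, extrapolating to $x=N$ costs at most $\mathsf T_D(1+4N_1/B')\le e^{D\sqrt{8N_1/B'}}$. ∎

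We now prove $\varepsilon_i\ge c/B$ under the weaker condition
$$r\le c_0\sqrt{nB}/\log n,\tag{B.5}$$
where $c_0$ is a small constant. We may assume $\varepsilon_i\le1$.

**Bounding the logits on average.** Flipping $Y$ alone flips only $\zeta_i$ and $\zeta_{i+1}$. Both values of $Y$ therefore have conditional probability at least $\eta^2$, and
$$|h(S)|\le\mathbb E|G|\le\eta^{-2}(\kappa(S)+\log2).$$
By (B.2), $\mathbb E_N\kappa\le B^{k+2}$. Hence $\mathbb E_N|h|\le\Gamma:=CB^{k+4}$ for every $N$.

**Removing runs by inclusion–exclusion.** Define
$$m_l(N)=\mathbb E_N\Big[h\binom\varrho l\Big],\qquad q(N)=\sum_{l<n/k}(-1)^lm_l(N).$$
Since $\mathbf 1\{\varrho=0\}=\sum_l(-1)^l\binom\varrho l$,
$$a(N)=q(N)+\sum_{n/k\le l\le N/k}(-1)^lm_l(N).\tag{B.6}$$
We have $\mathbb E_N\prod_{j\in T}s_j=\binom N{|T|}/\binom{B'}{|T|}$, so $m_l$ is a polynomial in $N$ of degree at most $r+(k+1)l$. For $N\le2N_0$, all polynomials appearing in (B.6) have degree at most $D=r+3N_0$.

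If $N<n$, then $q(N)=a(N)=0$ by (B.3). If $N<kl$, then $m_l(N)=0$. Associate $\nu=n$ with $q$, and $\nu=kl\ge n$ with $m_l$. For $N\ge\nu$, the bound $\varrho\le N/k$ shows that each of these polynomials has modulus at most
$$\Gamma\sum_{j\le\nu/k}\frac{(N/k)^j}{j!}\le\Gamma\Big(\frac{eN}{\nu}\Big)^{\nu/k}\le\Gamma\Big(\frac{eN}{\nu}\Big)^{\nu/2}.$$
The last step uses $k\ge2$.

**Applying the lemma.** Divide each polynomial by $\Gamma$. Apply Lemma B.1 with
$$N_*=2N_0,\qquad N_1=\lceil4e^3N_0^2/n\rceil\asymp n\log^2n.$$
By (B.1) and (B.5), for large $n$ its size conditions hold, $D^2/B'=o(n)$, and $D\sqrt{N_1/B'}\le Cc_0n$. For small $c_0$, equation (B.6) gives
$$\max_{N\le2N_0}|a(N)|\le CN_0\Gamma e^{-n/2}=o(1).$$
Equations (B.2) and (B.4) again give $\varepsilon_i\ge c/B$.

### B.5 Completing the proof

Summing over $i$, each block contributes at least $c$ to the excess NELBO. In the time-dependent case, take the least multiple $n$ of $k$ exceeding $r$. In the time-independent case, take the least multiple satisfying (B.5). By (B.1), respectively,
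$$B\asymp(r\log r)^{k/(k-1)}\qquad\text{and}\qquad B\asymp(r\log^{3/2}r)^{2k/(2k-1)}.$$
In both cases $B\log B=o(r^3)$. Concatenate $\lfloor L/B\rfloor$ independent blocks, and fill the remaining sites with independent uniform tokens. The excess per token is at least $c/B$, as claimed.

**Stationary chains.** Take a two-sided infinite concatenation of independent blocks, and append to each token its position modulo $B$. This uses $2^{k+1}B\le r^3$ letters. Let $P_\theta$ be the law on $[L]$ after a shift by $\theta$. The average $\bar P$ over $\theta\in[B]$ is a stationary homogeneous chain with memory $k$.

The NELBO is linear in the data law, and $H(\bar P)\le B^{-1}\sum_\theta H(P_\theta)+\log B$. Each $P_\theta$ contains at least $L/B-2$ complete blocks. The excess under $\bar P$ is therefore at least $c(L/B-2)-\log B$, which is at least a constant times $L/B$. ∎

## C Proof of Theorem 4.3

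Put $\rho=e^{-1/\xi}$. Let $d_-$ and $d_+$ be the distances from $i$ to the nearest visible sites on its two sides, and let $d=\min(d_-,d_+)$. The true log-odds are
$$G^*=2\operatorname{artanh}(\rho^{d_-}X_{i-d_-})+2\operatorname{artanh}(\rho^{d_+}X_{i+d_+}).\tag{C.1}$$
A side with no visible site has distance $\infty$ and contributes zero. Since $\coth x\le1+1/x$, we have $e^{|G^*|}\le(1+2\xi/d)^2$.

Let $G$ be the predicted log-odds, let $\delta=|G-G^*|$, and let $\mathrm{KL}$ be the divergence inside (3.2). This is the Bregman divergence of $\psi(g)=\log(1+e^g)$, and $\psi''(g)\ge e^{-|g|}/4$. Thus
$$\mathrm{KL}\ge\tfrac14e^{-|G^*|}(\delta-1+e^{-\delta}),$$
which gives
$$\min(\delta,\delta^2)\le12(1+2\xi/d)^2\,\mathrm{KL}\le108\,\xi^2\,\mathrm{KL}.\tag{C.2}$$
We write $\mathbb E_u$ for expectation at a fixed time.

### C.1 Upper bounds

The upper bound in part 1 is a case of Theorem 4.1.

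For part 2, use (A.4) with $k=1$. We may assume $s\ge2\sqrt\xi$, since otherwise the uniform predictor suffices. Choose $J_0$ with $\sqrt\xi/2<2^{J_0}\le\sqrt\xi$. The sum in (A.4) is then at most $Ce^{-cs/\sqrt\xi}$.

The first term of (A.4) vanishes unless $J=J_0$, in which case $K_J\ge s\sqrt\xi/2\ge\xi$. The logistic loss is $1$-Lipschitz, so (C.1) gives
$$\Delta_{K_J}\le4\operatorname{artanh}(\rho^{K_J})\le Ce^{-s/(2\sqrt\xi)}.$$
Since $s\asymp r$, the upper bound follows.

### C.2 Lower bound in part 1

Fix $2\le i\le L-r-2$ and $u\in[1/4,3/4]$. Consider the $2^{r+1}$ local patterns in which $Z_{i-1}=1$, $Z_{i+r+2}=-1$, and each of $Z_{i+1},\dots,Z_{i+r+1}$ is either $1$ or masked. Each pattern has probability at least $c\xi^{-1}8^{-r}$. By the Markov property, the remaining coordinates of $Z$ have the same conditional law under all these patterns.

Fix those remaining coordinates, and sum over the patterns with sign given by the parity of the number of visible sites. The signed sum of $G$ is zero, because $G$ has order at most $r$.

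In the signed sum of $G^*$, pair the patterns that differ only at $i+r+1$. All pairs cancel except the one with $i+1,\dots,i+r$ masked. That pair contributes at least $2\rho^{r+1}$ in modulus. Hence some pattern has $\delta\ge(2e)^{-r-1}$.

Averaging and using (C.2) gives $\varepsilon_i\ge c\xi^{-3}e^{-Cr}$. This applies to at least half of the sites.

### C.3 Lower bound in part 2

For time-independent logits, $\mathbb E_u[X_iG]$ is a polynomial in $u$ of degree at most $r$. As the distance from $i$ to both ends grows, $\mathbb E_u[X_iG^*]$ converges uniformly in $u$ to
$$g^*(u)=4\sum_{x\ge1}u(1-u)^{x-1}\rho^x\operatorname{artanh}(\rho^x)=4\sum_{j\ge1}\frac1{2j-1}\,\frac{u}{u+a_j},\qquad a_j=\rho^{-2j}-1.$$

Let $n=r+1$ and consider the shifted Legendre polynomial
$$\mathsf P(u)=\frac1{n!}\frac{d^n}{du^n}\big[u^n(1-u)^n\big].$$
On $[0,1]$ it is bounded in modulus by $1$ and orthogonal to all polynomials of degree at most $r$. Integrating by parts $n$ times,
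$$-\int_0^1\mathsf Pg^*\,du=4\sum_{j\ge1}\frac{a_j}{2j-1}\int_0^1\frac{u^n(1-u)^n}{(u+a_j)^{n+1}}\,du.$$

All terms are positive. Keep only $j=1$, for which $2/\xi\le a_1\le7/\xi$, and restrict to $1/(4\sqrt\xi)\le u\le1/(2\sqrt\xi)$. On this interval,
$$\frac{u(1-u)}{u+a_1}\ge e^{-29/\sqrt\xi},\qquad u+a_1\le\frac8{\sqrt\xi}.$$
It follows that, for sites sufficiently far from the ends,
$$\mathbb E\delta\ge\big|\mathbb E[\mathsf P(u)X_i(G-G^*)]\big|\ge c\xi^{-1}e^{-29r/\sqrt\xi}.$$
With $y=\mathbb E\min(\delta,\delta^2)$, we have $\mathbb E\delta\le y+\sqrt y$. So (C.2) gives $\varepsilon_i\ge c\xi^{-4}e^{-58r/\sqrt\xi}$. For large $L$ this applies to at least half of the sites.

### C.4 Proof of part 3

Fix a small absolute constant $\gamma_0$, and assume $1\le r\le\sqrt{\gamma_0\xi/2}$. Let $K$ be the largest power of two not exceeding $\gamma_0\xi$, and put $\gamma=K/\xi\in(\gamma_0/2,\gamma_0]$. Then $r\le\sqrt K$.

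Let $i$ be at distance at least $\xi$ from both ends; at least half of the sites qualify. Suppose, for a contradiction, that $\varepsilon_i\le\gamma/\xi$.

**A polynomial weight.** Large logits are cheap when a visible token is close to $i$, so we downweight those masks. Define
$$\Omega=\prod_{j=0}^{\log_2K}\Phi_{D_j,Q_j}\big(|S\cap W_{2^j}|\big),\qquad Q_j=2^{j+1},\quad D_j=\lceil2\sqrt{Q_j}\rceil.$$
This is a polynomial of degree at most $10\sqrt K$ in the mask. By (A.3), each factor is $1$ when its window contains no visible site, and lies in $[0,1/4]$ otherwise. Thus $\Omega=1$ for $d>K$, and $0\le\Omega\le(d/K)^2$ for $d\le K$.

**The weighted correlation is small.** The function $g(u)=\mathbb E_u[\Omega X_iG]$ is a polynomial of degree at most $11\sqrt K$, with $g(0)=0$. By (C.2),
$$\Omega|G|\le\Omega\big(1+2\log(1+2\xi/d)\big)+108\gamma^{-2}\,\mathrm{KL}.$$
For integers $0\le x\le K$ we have $\mathbb P(d>x)=1/(2x+1)$. Hence $\mathbb P(d=x)\le x^{-2}$ for $1\le x\le K$. Taking expectations,
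$$\int_0^1|g|\,du\le\frac{C\log(1/\gamma)}{K}+108\gamma^{-2}\varepsilon_i\le\frac{C\log(1/\gamma)}{K}.$$

Markov's inequality states that $\|f'\|_\infty\le2(\deg f)^2\|f\|_\infty$ for polynomials on $[0,1]$. Applying it twice to $u\mapsto\int_0^ug$ gives $\|g'\|_\infty\le CK\log(1/\gamma)$. Therefore
$$|g(u)|\le C\gamma\log(1/\gamma)\qquad\text{for }0\le u\le100/\xi,$$
with $C$ independent of $\gamma_0$.

**The posterior is already informative.** Let $50/\xi\le u\le100/\xi$. Predicting $X_i$ by the nearest visible token on its right fails with probability at most
$$\frac1{2u\xi}+(1-u)^\xi\le0.01+e^{-50}.$$
By Fano's inequality, $\mathbb E_uH(X_i\mid X_S)\le0.06$. Also $\mathbb E_u\Omega\ge1-2Ku\ge1-200\gamma$. Using $\log(1+e^{-y})\ge\log2-y/2$, we obtain
$$\mathbb E_u\mathrm{KL}\ge\mathbb E_u[\Omega\,\mathrm{KL}]\ge(1-200\gamma)\log2-\tfrac12g(u)-0.06\ge\tfrac12$$
when $\gamma_0$ is small enough. Integrating over this range of $u$ gives $\varepsilon_i\ge25/\xi$, a contradiction. Hence $\mathrm{Approx}^{\rm ind}_r(P_\xi)\ge\gamma_0/(4\xi)$. ∎
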